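# A SHORT PROOF OF THE BERCU–GASSIAT–RIO INEQUALITY FOR SELF-NORMALIZED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Bercu, Gassiat and Rio proved a concentration inequality for the supremum of a self-normalized empirical process. Their index class is countable, centered and normalized, has finite bracketing numbers in $L^2$, and has expected empirical supremum of order $n^{-1/2}$. We give a short, self-contained proof with no loss in the constants. A martingale estimate for truncated sums and a rescaling of the class replace the entropy method. Under the same assumptions, the martingale estimate also yields sharper constants and their moderate deviations theorem, without their sign condition on the brackets.

*AMS subject classifications.* Primary 60E15; secondary 60F10, 60G42.

*Key words and phrases.* Self-normalized sums, empirical processes, concentration inequalities, martingales, moderate deviations.

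## 1. Introduction and main results

Consider independent random variables $X,X_1,X_2,\dots$ with common law $P$ on a measurable space. For a real measurable function $g$, write $P(g)=\mathbb E[g(X)]$, $S_n(g)=\sum_{i=1}^n g(X_i)$ and $P_n(g)=S_n(g)/n$. Throughout, $\mathcal F$ is a nonempty countable class of real measurable functions. It is *centered and normalized* if $P(f)=0$ and $P(f^2)=1$ for every $f$ in $\mathcal F$. With the convention $0/0=0$, set

$$
\mathcal W_n=\sup_{f\in\mathcal F}\frac{P_n(f)}{\sqrt{P_n(f^2)}},
\qquad
E=\sup_{n\ge1}\frac1{\sqrt n}\,\mathbb E\Big[\sup_{f\in\mathcal F}\max(S_n(f),0)\Big].
\tag{1.1}
$$

The class has *finite bracketing numbers in $L^2(P)$* if, for each $\varepsilon>0$, it is covered by finitely many sets $\{f:l\le f\le u\}$ with $l,u$ measurable and $P((u-l)^2)\le\varepsilon^2$.

For a single centered function, Shao [9] showed that a finite variance is enough for the self-normalized sum to have Gaussian moderate deviations. For a class of functions, the concentration inequalities of Talagrand [10] and Ledoux [3] require boundedness. Bercu, Gassiat and Rio [1] showed that self-normalization gives a Gaussian tail bound for unbounded classes as well. Our purpose is to give a simple proof of their inequality, which we state as follows.

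**THEOREM 1.1.** *Let $\mathcal F$ be a countable, centered and normalized class with finite bracketing numbers in $L^2(P)$ and $E<\infty$. For every $\alpha>\sqrt2$, there are $\theta>0$ and $n_0$, depending on $\mathcal F$, $P$ and $\alpha$, such that*

$$
\mathbb P\big(\sqrt n\,\mathcal W_n\ge x+\alpha E\big)\le2\exp\Big(-\frac{x^2}{4\alpha^2}\Big)
\tag{1.2}
$$

*whenever $n\ge n_0$ and $0\le x\le\theta\sqrt n$.*

This contains Theorem 1.1 of [1], where the denominator in the exponent is $4\alpha^2(1+\delta)$ with $\delta>0$.

The proof in [1] applies a modified logarithmic Sobolev inequality to a supremum of ratios. The positive and negative increments of that supremum are estimated separately, the latter through uniform integrability. The resulting differential inequality is then solved by a comparison theorem, inside an induction on the sample size.

The proof in Section 2 uses none of these tools, and never estimates the increments of a ratio. We first bound the Laplace transform of a supremum of ordinary sums, truncated from above. We then apply this bound to the functions $rf$ with $0\le r\le1$. Since $r$ may be chosen after the sample has been observed, it can play the role of the random normalization. The tools are the inequalities of Jensen and Markov and the exchangeability of the sample. Bracketing serves only to keep $P_n(f^2)$ from being small, which is checked in the Appendix.

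Several ingredients come from earlier work. The martingale approach to norms of sums goes back to Yurinskii [11]. The closest work is that of Marchina [4, 5] on suprema of empirical processes that are not self-normalized. From it we take the idea of enclosing the martingale increments by means of two maximizers and estimating the upper one by exchangeability; see (2.2) and (2.3). Linearizing a self-normalized sum with a free scale parameter is a device of Shao [9], also used in Appendix D of [1]. The passage to a star-shaped class is standard in learning theory; see, for instance, Mendelson [6]. A different route to unbounded classes is due to Panchenko [7]. It rests on Talagrand's convex distance inequality, and its general bound involves a variance term maximized over the whole class. Our contribution is the combination of one-sided truncation with rescaling, together with a convex function matched to the truncation level that makes recentering unnecessary. For background on self-normalized sums, see the survey [8].

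In Section 3, we use the same martingale estimate to extend (1.2) to every $\alpha>1$, with $2\alpha^2$ in place of $4\alpha^2$. Moderate deviations follow directly.

**THEOREM 1.2.** *Let $\mathcal F$ satisfy the assumptions of Theorem 1.1. If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then*

$$
\lim_{n\to\infty}\frac1{x_n^2}\log\mathbb P\big(\sqrt n\,\mathcal W_n\ge x_n\big)=-\frac12 .
\tag{1.3}
$$

In [1], this limit requires a second concentration inequality and an additional assumption, the concordance of signs of the brackets. As there, the lower bound in (1.3) comes from Shao's theorem for one function. This is the only result of the cited papers that we use without proof, and it plays no part in Theorem 1.1. The large deviations theorem of [1] for exponential models is independent of the concentration inequality and is not considered here.

## 2. Concentration inequalities

We write $s\wedge t=\min(s,t)$ and $t_+=\max(t,0)$. The first two results of this section need neither brackets nor an envelope.

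**LEMMA 2.1.** *Let $\mathcal F$ be a countable class with $E<\infty$, such that $P(f)=0$ and $P(f^2)\le1$ for all $f$ in $\mathcal F$. For $n\ge1$, $\lambda\ge0$ and $b>0$, set $a=e^b$ and*

$$
Z=\sup_{f\in\mathcal F}S_n\big((\lambda f)\wedge b\big).
$$

*Then*

$$
\log\mathbb E[e^Z]\le(2a-1)\lambda\sqrt n\,E+\frac{an\lambda^2}2 .
\tag{2.1}
$$

PROOF. By monotone convergence, it is enough to treat a finite class, for which all the variables below are integrable. List the functions $(\lambda f)\wedge b$ as $g_1,\dots,g_d$, so that $Z=\max_jS_n(g_j)$, and let

$$
Z_k=\max_j\sum_{i\le n,\ i\ne k}g_j(X_i).
$$

Let $\tau$ and $\tau_k$ be the smallest indices attaining the maxima $Z$ and $Z_k$. Testing each maximum with the other index gives

$$
g_{\tau_k}(X_k)\le Z-Z_k\le g_\tau(X_k)\le b .
\tag{2.2}
$$

Write $\mathbb E_k$ for expectation given $X_1,\dots,X_k$, and put $D_k=\mathbb E_k[Z-Z_k]$. Since $Z_k$ does not involve $X_k$,

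$$
\mathbb E_k[Z]-\mathbb E_{k-1}[Z]=D_k-\mathbb E_{k-1}[D_k].
$$

Each side of (2.2) provides one estimate for $D_k$.

*The upper side.* The index $\tau$ is a symmetric function of the sample. Hence the $m=n-k+1$ variables $g_\tau(X_k),\dots,g_\tau(X_n)$ have the same law given $X_1,\dots,X_{k-1}$. Their sum is at most $\lambda\max_f\sum_{i=k}^nf(X_i)$, which is independent of $X_1,\dots,X_{k-1}$ and has mean at most $\lambda\sqrt m\,E$. Therefore

$$
\mathbb E_{k-1}[D_k]\le\mathbb E_{k-1}[g_\tau(X_k)]
=\frac1m\,\mathbb E_{k-1}\Big[\sum_{i=k}^ng_\tau(X_i)\Big]\le\frac{\lambda E}{\sqrt m}.
\tag{2.3}
$$

*The lower side.* The function $\psi(t)=e^t-1-at$ is convex, and it decreases on $(-\infty,b]$ with $\psi'(b)=0$. Thus $t\mapsto\psi(t\wedge b)$ has the $a$-Lipschitz derivative $e^{t\wedge b}-a$, and

$$
\psi(t\wedge b)\le(1-a)t+\frac{at^2}2\qquad\text{for all real }t.
$$

Taking $t=\lambda f(X)$ shows that $P(\psi\circ g_j)\le a\lambda^2/2$ for every $j$. Now use Jensen's inequality, then (2.2), and finally the independence of $X_k$ from $(\tau_k,X_1,\dots,X_{k-1})$:

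$$
\mathbb E_{k-1}[\psi(D_k)]\le\mathbb E_{k-1}[\psi(Z-Z_k)]
\le\mathbb E_{k-1}\big[\psi(g_{\tau_k}(X_k))\big]\le\frac{a\lambda^2}2 .
\tag{2.4}
$$

Since $\log y\le y-1$ and $e^t-1-t=\psi(t)+(a-1)t$, the bounds (2.3) and (2.4) give

$$
\log\mathbb E_{k-1}\big[e^{D_k-\mathbb E_{k-1}[D_k]}\big]
\le\mathbb E_{k-1}\big[e^{D_k}-1-D_k\big]
\le\frac{a\lambda^2}2+\frac{(a-1)\lambda E}{\sqrt{n-k+1}} .
$$

The right-hand side is deterministic. Conditioning successively for $k=n,\dots,1$ and using $\sum_{m=1}^n m^{-1/2}\le2\sqrt n$, we obtain

$$
\log\mathbb E[e^Z]\le\mathbb E[Z]+\frac{an\lambda^2}2+2(a-1)\lambda\sqrt n\,E .
$$

As $\mathbb E[Z]\le\lambda\sqrt n\,E$, this proves (2.1). □

We now pass from truncated sums to self-normalized ones.

**THEOREM 2.2.** *Let $\mathcal F$ be as in Lemma 2.1, and set*

$$
V_n(f)=\sqrt{\max\big(n,S_n(f_+^2)\big)},
\qquad
T_n=\sup_{f\in\mathcal F}\frac{\max(S_n(f),0)}{V_n(f)} .
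$$

*Then, for all $n\ge1$ and $y\ge0$,*

$$
\mathbb P\Big(T_n\ge y+\frac75E\Big)\le\exp\Big(-\frac{y^2}8\Big).
\tag{2.5}
$$

PROOF. The class $\{rf:f\in\mathcal F,\ r\in[0,1]\cap\mathbb Q\}$ satisfies the assumptions of Lemma 2.1 with the same $E$. Let $Z$ be the supremum attached to this class, with $\lambda=s/\sqrt n$ and $s\ge0$. Then $Z\ge0$, and by continuity $Z$ is unchanged if $r$ runs over all of $[0,1]$.

Because $(t-2b)^2\ge0$, we have $t\wedge b\ge t-t_+^2/(4b)$ for all real $t$. For each $f$, the choice $r=\sqrt n/V_n(f)$ therefore gives

$$
Z\ge S_n\Big(\frac{sf}{V_n(f)}\wedge b\Big)\ge\frac{sS_n(f)}{V_n(f)}-\frac{s^2}{4b}.
$$

Hence $sT_n\le Z+s^2/(4b)$, and (2.1) yields

$$
\log\mathbb E[e^{sT_n}]\le(2a-1)sE+\Big(\frac a2+\frac1{4b}\Big)s^2 .
$$

Take $a=6/5$. Then $b=\log(6/5)\ge1/5-1/50$, so $1/(4b)\le25/18<7/5$, and the right-hand side is at most $\frac75sE+2s^2$. Markov's inequality with $s=y/4$ gives (2.5). □

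PROOF OF THEOREM 1.1. For $0<\rho<1$, consider the event

$$
\Gamma_n(\rho)=\Big\{\inf_{f\in\mathcal F}P_n(f^2)\ge\rho\Big\}.
\tag{2.6}
$$

Take $\rho=2/\alpha^2$. By Proposition A.1, there are $c>0$ and $n_0$ such that $\mathbb P(\Gamma_n(\rho)^c)\le e^{-cn}$ for $n\ge n_0$. On $\Gamma_n(\rho)$, we have $S_n(f^2)\ge\rho V_n(f)^2$ for all $f$, so that $\sqrt n\,\mathcal W_n\le\alpha T_n/\sqrt2$. Since $7/5<\sqrt2$, Theorem 2.2 gives, for $n\ge n_0$,

$$
\mathbb P\big(\sqrt n\,\mathcal W_n\ge x+\alpha E\big)
\le\mathbb P\Big(T_n\ge\frac{\sqrt2\,x}\alpha+\frac75E\Big)+e^{-cn}
\le\exp\Big(-\frac{x^2}{4\alpha^2}\Big)+e^{-cn}.
$$

This implies (1.2) with $\theta=2\alpha\sqrt c$. □

## 3. Moderate deviations

To reach the constant $1/2$ in (1.3), we take $a$ close to $1$ in Lemma 2.1 and count the observations affected by the truncation. Their treatment by the Cauchy–Schwarz inequality and a binomial bound is classical for one function; see Griffin and Kuelbs [2] and Shao [9].

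**THEOREM 3.1.** *Let $\mathcal F$ satisfy the assumptions of Theorem 1.1. For every $\alpha>1$, there is $\theta>0$, depending on $\mathcal F$, $P$ and $\alpha$, such that for all $n\ge1$ and $0\le x\le\theta\sqrt n$,*

$$
\mathbb P\big(\sqrt n\,\mathcal W_n\ge x+\alpha E\big)\le2\exp\Big(-\frac{x^2}{2\alpha^2}\Big).
\tag{3.1}
$$

PROOF. Put $s=x/\alpha$. The bound is trivial for $s\le1$, so we may assume $1\le s\le\theta\sqrt n$. Fix $\beta>1$ with $\varepsilon=\alpha-\beta^2>0$, and let $a=(1+\beta)/2$ and $b=\log a$. The envelope $F=\sup_{f\in\mathcal F}|f|$ is square integrable by Proposition A.1. Define

$$
M=\frac{b\sqrt n}s,\qquad
Y=\frac1{\sqrt n}\sup_{f\in\mathcal F}S_n(f\wedge M),\qquad
N=S_n(\mathbf 1_{F>M}).
$$

By the Cauchy–Schwarz inequality, $S_n(f)\le S_n(f\wedge M)+\sqrt{NS_n(f^2)}$. Hence $\sqrt n\,\mathcal W_n\le\beta Y_++\sqrt N$ on $\Gamma_n(\beta^{-2})$. As $\beta^2(s+E)+\varepsilon s\le\alpha(s+E)$, it follows that

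$$
\mathbb P\big(\sqrt n\,\mathcal W_n\ge\alpha(s+E)\big)
\le\mathbb P\big(Y\ge\beta(s+E)\big)+\mathbb P(N>\varepsilon^2s^2)+\mathbb P\big(\Gamma_n(\beta^{-2})^c\big).
\tag{3.2}
$$

Lemma 2.1 with $\lambda=s/\sqrt n$ gives $\log\mathbb E[e^{sY}]\le\beta sE+\beta s^2/2$. By Markov's inequality, the first term on the right of (3.2) is at most $e^{-s^2/2}$.

The variable $N$ is binomial with parameters $n$ and $p=P(F>M)$. Markov's inequality for $e^{3N/\varepsilon^2}$ gives

$$
\mathbb P(N>\varepsilon^2s^2)\le\exp\big(-3s^2+np\,e^{3/\varepsilon^2}\big),
\qquad
np=\frac{s^2}{b^2}\,M^2P(F>M).
$$

Here $M\ge b/\theta$, and $t^2P(F>t)\to0$ as $t\to\infty$. So the second term is at most $e^{-2s^2}$ once $\theta$ is small enough.

Finally, let $c$ and $n_0$ be given by Proposition A.1 for $\rho=\beta^{-2}$, and require also that $\theta^2\le\min(c/2,1/n_0)$. Then $n\ge s^2/\theta^2\ge n_0$, and the third term is at most $e^{-cn}\le e^{-2s^2}$. Since $2e^{-2s^2}\le e^{-s^2/2}$ for $s\ge1$, the three bounds together give (3.1). □

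PROOF OF THEOREM 1.2. Fix $\alpha>1$. For large $n$, Theorem 3.1 applies to $x=x_n-\alpha E$, so the upper limit in (1.3) is at most $-1/(2\alpha^2)$. Now let $\alpha$ decrease to $1$.

For the lower limit, we use the following case of Theorem 3.1 of Shao [9]. If $P(f)=0$, $P(f^2)=1$, $x_n\to\infty$ and $x_n=o(\sqrt n)$, then

$$
\lim_{n\to\infty}\frac1{x_n^2}\log\mathbb P\Big(\frac{S_n(f)}{\sqrt{S_n(f^2)}}\ge x_n\Big)=-\frac12 .
$$

It suffices to apply this to any one function in $\mathcal F$. □

## APPENDIX A

We check the lower bound on the denominators. The argument is the usual Chernoff bound over a finite family, as in Appendix A of [1].

**PROPOSITION A.1.** *Let $\mathcal F$ be a countable class with finite bracketing numbers in $L^2(P)$, such that $P(f^2)=1$ for all $f$ in $\mathcal F$. Then $\sup_{f\in\mathcal F}|f|$ belongs to $L^2(P)$. Moreover, for every $0<\rho<1$, there are $c>0$ and $n_0$ such that the event (2.6) satisfies*

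$$
\mathbb P\big(\Gamma_n(\rho)^c\big)\le e^{-cn}\qquad\text{for }n\ge n_0 .
$$

PROOF. Choose $0<\varepsilon<1-\sqrt\rho$. Cover $\mathcal F$ by brackets $[l_j,u_j]$, $1\le j\le J$, each of which meets $\mathcal F$ and satisfies $\|u_j-l_j\|_2\le\varepsilon$. Let $h_j=\max(l_j,-u_j,0)$ be the pointwise distance from $0$ to $[l_j,u_j]$. Every $f$ in the $j$th bracket satisfies

$$
h_j\le|f|\le h_j+(u_j-l_j).
$$

It follows that $\rho<(1-\varepsilon)^2\le P(h_j^2)\le1$ and that the envelope is square integrable.

The function $t\mapsto\mathbb E[\exp(t(\rho-h_j^2(X)))]$ equals $1$ at $t=0$. By dominated convergence, its right derivative there is $\rho-P(h_j^2)<0$. It therefore takes a value $q_j<1$ at some $t_j>0$, and Markov's inequality gives

$$
\mathbb P\big(\Gamma_n(\rho)^c\big)\le\sum_{j=1}^J\mathbb P\big(P_n(h_j^2)<\rho\big)\le\sum_{j=1}^Jq_j^n .
$$

Any $c>0$ with $e^{-c}>\max_jq_j$ has the required property. □

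## REFERENCES

[1] BERCU, B., GASSIAT, E. and RIO, E. (2002). Concentration inequalities, large and moderate deviations for self-normalized empirical processes. *Ann. Probab.* **30** 1576–1604.

[2] GRIFFIN, P. S. and KUELBS, J. D. (1989). Self-normalized laws of the iterated logarithm. *Ann. Probab.* **17** 1571–1601.

[3] LEDOUX, M. (1996). On Talagrand's deviation inequalities for product measures. *ESAIM Probab. Statist.* **1** 63–87.

[4] MARCHINA, A. (2019). An exponential inequality for suprema of empirical processes with heavy tails on the left. *C. R. Math. Acad. Sci. Paris* **357** 537–544.

[5] MARCHINA, A. (2021). Concentration inequalities for suprema of unbounded empirical processes. *Ann. H. Lebesgue* **4** 831–861.

[6] MENDELSON, S. (2014). Learning without concentration. arXiv:1401.0304.

[7] PANCHENKO, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.* **31** 2068–2081.

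[8] SHAO, Q. M. and WANG, Q. (2013). Self-normalized limit theorems: A survey. *Probab. Surveys* **10** 69–93.

[9] SHAO, Q. M. (1997). Self-normalized large deviations. *Ann. Probab.* **25** 285–328.

[10] TALAGRAND, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.

[11] YURINSKII, V. V. (1974). Exponential bounds for large deviations. *Theory Probab. Appl.* **19** 154–155.
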